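\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathsf H}
\newcommand{\UU}{\mathsf U}
\newcommand{\It}{\mathcal I_\tau}
\newcommand{\Sd}{S_{h,\tau}}
\newcommand{\Gd}{G_{h,\tau}}
\newcommand{\Ed}{E_{h,\tau}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{Sharp convergence rates for a stochastic parabolic\\ Neumann boundary control problem with general filtration}
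\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the backward Euler and linear finite element discretization of a box-constrained Neumann boundary control problem for a stochastic heat equation on a convex polygon or polyhedron. The target is square integrable and the filtration is general. For additive boundary noise given by a square integrable $L^2$-valued martingale, the control converges in $L^2$ with the rate $O(\tau^{1/2}+h^{3/2})$. Its values at the time nodes, a postprocessed control and the controlled part of the state converge with the rate $O(\tau^{3/4}+h^{3/2})$. For $Q$-Wiener boundary noise whose coefficient is affine in the state, with linear part bounded on $L^2$ of the domain, the rate is $O(\tau^{1/4}+h^{1/2})$. If the meshes are quasi-uniform and the filtration carries a Brownian motion, none of these rates can be improved uniformly over bounded data.
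\end{abstract}

\section{Introduction}
Let $\F=\{\mathcal F_t\}_{t\geqslant0}$ be any filtration satisfying the usual conditions on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Let $\OO\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, and put $\Gamma:=\partial\OO$. Let $M$ be a c\`adl\`ag square integrable $\F$-martingale in $L^2(\Gamma)$ with $M(0)=0$. Given $\nu,T>0$ and a progressively measurable, square integrable target $y_d$, we study the problem
\begin{equation}\label{eq:model}
\min_{u\in\Uad}\mathcal J(u):=\frac12\E\int_0^T\Big(\nm{y-y_d}_{L^2(\OO)}^2+\nu\nm{u}_{L^2(\Gamma)}^2\Big)\dd t,
\end{equation}
in which the state $y$ solves
\begin{equation}\label{eq:state}
\begin{cases}
\partial_ty-\Delta y+y=0&\text{in }(0,T)\times\OO,\\
\partial_ny=u+\dot M&\text{on }(0,T)\times\Gamma,\\
y(0)=0&\text{in }\OO.
\end{cases}
\end{equation}
The set $\Uad$ consists of the progressively measurable $L^2(\Gamma)$-valued processes with $u_*\leqslant u\leqslant u^*$, for fixed real numbers $u_*<u^*$. The main example is $M=\int_0^\cdot\sigma\dd W$ with a $Q$-Wiener process $W$, but noise with jumps is also allowed.

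Most error estimates for stochastic parabolic control concern distributed controls and a Brownian filtration. Following the spatial analysis of Dunst and Prohl \cite{DP}, Prohl and Wang \cite{PW1,PW2} obtained rates for full discretizations without control constraints. Their results include $O(\tau^{1/2}+h^2)$ for an open-loop scheme, and first order in time for a Riccati-based scheme with additive noise. Li and Zhou \cite{LZ} proved the rate $O(\tau^{1/2}+h^2)$ with box constraints and multiplicative noise; see also \cite{Ch} for constrained problems and \cite{CMPW} for Dirichlet boundary control. For Neumann control with boundary noise and no constraints, Benner, Stillfjord and Trautwein \cite{BST} approximated the closed-loop state with the rate $O(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$, under an assumption on the discrete Riccati equation.

The closest work is that of Zhou and Li \cite{ZL}, from which we take the model, the discretization and the idea of using a pathwise adjoint equation. They consider $M=\int_0^\cdot\sigma\dd W$, with the second moment of $\sigma(t)$ bounded in $t$. When $\F$ is generated by $W$, their main theorem bounds the errors of the control and of the controlled part of the state by $O(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$. For general filtration it gives convergence without a rate, and multiplicative noise is left open. We know of no better estimate for this problem.

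We determine the rates of the same discretization for general filtration.
\begin{itemize}
\item The control error is $O(\tau^{1/2}+h^{3/2})$. The errors of the control at the time nodes, of a postprocessed control and of the controlled part of the state are $O(\tau^{3/4}+h^{3/2})$, so both exponents of \cite{ZL} are tripled (Theorem~\ref{thm:main}).
\item On quasi-uniform meshes these rates are optimal in the worst case over bounded targets. For the term $\tau^{1/2}$ we assume that $\F$ carries a Brownian motion (Theorem~\ref{thm:sharp}).
\item If $\mathrm dM=(\sigma+By)\dd W$ with $B$ linear and bounded on $L^2(\OO)$, the rate is $O(\tau^{1/4}+h^{1/2})$. On quasi-uniform meshes it is optimal for this class of problems (Theorem~\ref{thm:mult}).
\end{itemize}

Three observations lead to the first result. The error in the stochastic convolution reaches the control only after being smoothed by the adjoint equation. The time regularity of the control follows from the orthogonality of martingale differences, so no representation theorem is needed. Finally, the drift caused by the constraints is a discrete version of the local time in Tanaka's formula, and it obeys an energy inequality. Comparison with an interpolant of the optimal control, followed by postprocessing, is due to Meyer and R\"osch \cite{MR}; see \cite{MV2} for deterministic parabolic problems. These works need an assumption on the active set, which the third observation allows us to avoid.

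Section~\ref{sec:pre} fixes the notation and recalls the optimality condition. Section~\ref{sec:disc} describes the discrete problem and states the theorems, whose proofs occupy Section~\ref{sec:proofs}. Section~\ref{sec:concl} contains concluding remarks.

\section{Preliminaries}\label{sec:pre}
\noindent{\bf Conventions.}
The norm and inner product of $L^2(\OO)$ are $\nm{\cdot}$ and $(\cdot,\cdot)$, and the norm of $L^2(\Gamma)$ is $\nm{\cdot}_\Gamma$. Operator norms are also written $\nm{\cdot}$. Put
\[
\HH:=L^2(0,T;L^2(\OO)),\qquad \UU:=L^2(0,T;L^2(\Gamma)).
\]
The norm of $L^2(\Omega;X)$ is $\tn{\cdot}_X$, abbreviated to $\tn{\cdot}_\Gamma$ for $X=L^2(\Gamma)$. The inner products of $L^2(\Omega;\HH)$ and $L^2(\Omega;\UU)$ are $[\cdot,\cdot]$ and $\dual{\cdot,\cdot}$. Their subspaces of progressively measurable processes are $\HH_\F$ and $\UU_\F$. We write $\E_t:=\E(\cdot\mid\mathcal F_t)$. Deterministic bounded linear operators act pathwise, and hence commute with $\E_t$. The projection of $\mathbb R$ onto $[u_*,u^*]$ is
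\begin{equation}\label{eq:proj}
\PP(r):=r+(u_*-r)_+-(r-u^*)_+ .
\end{equation}

\medskip\noindent{\bf Definitions of $A$ and $\RR$.}
Let $A:=\Delta-I$ with homogeneous Neumann condition. Since $\OO$ is convex, $D(A)=\{v\in H^2(\OO):\partial_nv=0\}$ and $\nm{v}_{H^2}\leqslant C\nm{Av}$ \cite[Theorem 3.2.1.3]{Gr}. Let $\RR:L^2(\Gamma)\to H^1(\OO)^*$ be the adjoint of the trace operator $\tr$. We have \cite[Theorem 1.6.6]{BS}
\begin{equation}\label{eq:trace0}
\nm{v}_\Gamma^2\leqslant C\nm{v}\nm{v}_{H^1},\qquad v\in H^1(\OO).
\end{equation}
For $v\in D(A)$ the identity $\nm{v}_{H^1}^2=-(Av,v)$ then gives
\begin{equation}\label{eq:trace}
\nm{v}_\Gamma\leqslant C\nm{v}^{3/4}\nm{Av}^{1/4}.
\end{equation}
Consequently, as operators between $L^2(\Gamma)$ and $L^2(\OO)$,
\begin{equation}\label{eq:smooth}
\nm{e^{tA}\RR}=\nm{\tr e^{tA}}\leqslant Ct^{-1/4},\qquad t>0.
\end{equation}

\medskip\noindent{\bf Definition of $S$.}
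Define $S\in\mathcal L(\UU,\HH)$ by $(Sf)(t):=\int_0^te^{(t-s)A}\RR f(s)\dd s$. Its adjoint is given by $S^*g=\tr z$, where $-z'-Az=g$ and $z(T)=0$. The usual energy identity yields $z\in C([0,T];H^1(\OO))$ and
\begin{equation}\label{eq:maxreg}
\nm{z'}_\HH^2+\nm{Az}_\HH^2\leqslant\nm{g}_\HH^2,\qquad \max_t\nm{z(t)}_{H^1}\leqslant\nm{g}_\HH .
\end{equation}

\medskip\noindent{\bf Definition of $G$.}
Let $G(t):=\int_0^te^{(t-s)A}\RR\dd M(s)$. The mild solution of \eqref{eq:state} is $y=Su+G$, and we call $Su$ its controlled part. Suppose that $X$ is a Hilbert space and that $\Psi:(0,T]\to\mathcal L(L^2(\Gamma),X)$ is a uniform limit of deterministic left-continuous step functions. By the orthogonality of the increments of $M$,
\begin{equation}\label{eq:ito}
\tn{\int_0^T\Psi\dd M}_X\leqslant\sup_s\nm{\Psi(s)}\,\tn{M(T)}_\Gamma .
\end{equation}
Define $\Phi(s)\in\mathcal L(L^2(\Gamma),\HH)$ by $(\Phi(s)v)(t):=1_{\{t>s\}}e^{(t-s)A}\RR v$. By \eqref{eq:smooth} and the continuity of translations in $L^2$, the map $\Phi$ is bounded and continuous. The stochastic Fubini theorem \cite[Chapter 8]{PZ} gives $G=\int_0^T\Phi\dd M$. Thus $G\in\HH_\F$ and $\tn{G}_\HH\leqslant C\tn{M(T)}_\Gamma$.

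\medskip\noindent{\bf First-order optimality condition.}
By strong convexity, problem \eqref{eq:model} has a unique solution $\bar u\in\Uad$. It is characterized by
\begin{equation}\label{eq:vi}
\dual{\nu\bar u+\bar p,u-\bar u}\geqslant0\quad\forall u\in\Uad,
\qquad \bar p:=S^*(S\bar u+G-y_d),
\end{equation}
or equivalently by
\begin{equation}\label{eq:formula}
\bar u(t)=\PP\big(-\nu^{-1}\E_t\bar p(t)\big).
\end{equation}
The right side is defined for every $t$ and is right-continuous in $L^2(\Omega;L^2(\Gamma))$. We always use this version of $\bar u$.

\section{Discrete stochastic optimal control problem}\label{sec:disc}
For an integer $J\geqslant1$ put $\tau:=T/J$, $t_j:=j\tau$ and $I_j:=[t_j,t_{j+1})$. For a function $v$ of time, $\It v$ denotes the function equal to $v(t_j)$ on $I_j$. Let $\mathcal V_h$ be the space of continuous piecewise linear functions on a conforming, shape regular simplicial mesh of $\OO$ with maximal diameter $h$. Let $Q_h$ be the $L^2(\OO)$-projection onto $\mathcal V_h$, extended to $H^1(\OO)^*$ by duality. Define $A_h:\mathcal V_h\to\mathcal V_h$ by $(A_hv_h,w_h)=-(v_h,w_h)_{H^1}$.

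The discrete state of a control $U$ is the process $Y$ equal to $Y_j\in\mathcal V_h$ on $I_j$, where $Y_0=0$ and
\begin{equation}\label{eq:scheme}
Y_{j+1}-Y_j=\tau A_hY_{j+1}+Q_h\RR\Big(\int_{I_j}U\dd t+M(t_{j+1})-M(t_j)\Big).
\end{equation}
We write $Y=\Sd U+\Gd$, the two terms being the contributions of $U$ and of $M$. In the notation of \cite{ZL}, $S=S_0\RR$ and $\Sd=S_0^{h,\tau}\RR$. Let $\Uad^{h,\tau}$ be the set of $U\in\Uad$ that equal an $\mathcal F_{t_j}$-measurable $U_j$ on each $I_j$. The discrete problem is
\begin{equation}\label{eq:dmodel}
\min_{U\in\Uad^{h,\tau}}\ \frac12\tn{Y-y_d}_\HH^2+\frac\nu2\tn{U}_\UU^2 .
\end{equation}
Its unique solution $\bar U$ is characterized by
\begin{equation}\label{eq:dvi}
\dual{\nu\bar U+\bar P,U-\bar U}\geqslant0\quad\forall U\in\Uad^{h,\tau},
\qquad\bar P:=\Sd^*(\Sd\bar U+\Gd-y_d).
\end{equation}
Here $\Sd^*g=\tr Z_{j+1}$ on $I_j$, where
\begin{equation}\label{eq:dadj}
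Z_J=0,\qquad Z_j-Z_{j+1}=\tau A_hZ_j+\int_{I_j}Q_hg\dd t .
\end{equation}
We define the postprocessed control $\widetilde U\in\Uad$ by
\begin{equation}\label{eq:post}
\widetilde U(t):=\PP\big(-\nu^{-1}\E_t\bar P(t)\big).
\end{equation}
It agrees with $\bar U$ at the nodes and uses the newly arrived information between them.

\begin{theorem}\label{thm:main}
Let $y_d\in\HH_\F$, let $\bar u$ and $\bar U$ solve \eqref{eq:model} and \eqref{eq:dmodel}, and put $\DD:=|\PP(0)|+\tn{y_d}_\HH+\tn{M(T)}_\Gamma$. Then
\begin{gather}
\tn{\bar u-\bar U}_\UU\leqslant C(\tau^{1/2}+h^{3/2})\DD,\label{eq:main1}\\
\tn{\It\bar u-\bar U}_\UU+\tn{\bar u-\widetilde U}_\UU+\tn{S\bar u-\Sd\bar U}_\HH\leqslant C(\tau^{3/4}+h^{3/2})\DD,\label{eq:main2}\\
0\leqslant\mathcal J(\widetilde U)-\mathcal J(\bar u)\leqslant C(\tau^{3/2}+h^3)\DD^2.\label{eq:main3}
\end{gather}
The constant $C$ depends only on $\OO$, $T$, $\nu$ and the shape regularity of the mesh.
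\end{theorem}

\begin{remark}
The two errors estimated in \cite{ZL} are the left side of \eqref{eq:main1} and the third term of \eqref{eq:main2}. No relation between $\tau$ and $h$ is required. The error $G-\Gd$ of the uncontrolled part is not claimed to have these rates.
\end{remark}

\begin{theorem}\label{thm:sharp}
The following statements hold for every martingale $M$ as above.
\begin{enumerate}
\item[(i)] If there is a real $\F$-Brownian motion, then there are $y_d\in\HH_\F$ and $c>0$, both independent of $h$ and $\tau$, such that $\tn{\bar u-U}_\UU\geqslant c\tau^{1/2}$ for all $U\in\Uad^{h,\tau}$.
\item[(ii)] If the meshes are quasi-uniform, then there are $c,C,\kappa_0>0$ with the following property. Whenever $\tau+h^2\leqslant\kappa_0$, each of the four errors on the left sides of \eqref{eq:main1} and \eqref{eq:main2} is at least $c(\tau^{3/4}+h^{3/2})$ for some $y_d\in\HH_\F$ with $\tn{y_d-G}_\HH\leqslant C$. This target may depend on $\tau$ and the mesh.
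\end{enumerate}
\end{theorem}

Our last result concerns multiplicative noise. Let $W$ be a $Q$-Wiener process in $L^2(\Gamma)$ with respect to $\F$, where $Q\ne0$ has finite trace. Let $\mathcal L_2^0$ be the space of Hilbert--Schmidt operators from $Q^{1/2}L^2(\Gamma)$ to $L^2(\Gamma)$, and put $\mathsf N:=L^2(0,T;\mathcal L_2^0)$. Let $\sigma\in L^2(\Omega;\mathsf N)$ be progressively measurable. Let $B$ be a strongly progressively measurable $\mathcal L(L^2(\OO),\mathcal L_2^0)$-valued process with $\nm{B}\leqslant b$ for a constant $b$. We now take
\begin{equation}\label{eq:mult}
\mathrm dM=(\sigma+By)\dd W\ \text{ in \eqref{eq:state}},\qquad
\mathrm dM=(\sigma+BY)\dd W\ \text{ in \eqref{eq:scheme}}.
\end{equation}

\begin{theorem}\label{thm:mult}
With the noise \eqref{eq:mult} and $y_d\in\HH_\F$, problems \eqref{eq:model} and \eqref{eq:dmodel} have unique optimal pairs $(\bar u,\bar y)$ and $(\bar U,\bar Y)$, and
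\begin{equation}\label{eq:multrate}
\tn{\bar u-\bar U}_\UU+\tn{\bar y-\bar Y}_\HH\leqslant C(\tau^{1/4}+h^{1/2})\big(|\PP(0)|+\tn{y_d}_\HH+\tn{\sigma}_{\mathsf N}\big).
\end{equation}
Here $C$ depends only on $\OO$, $T$, $\nu$, $b$ and the shape regularity.

If the meshes are quasi-uniform, then there are a fixed rank-one operator $B$ and constants $c,C,\kappa_0>0$ such that, for $\sigma=0$ and $\tau+h^2\leqslant\kappa_0$,
\[
\sup\big\{\tn{\bar u-\bar U}_\UU:\ y_d\in\HH_\F,\ \tn{y_d}_\HH\leqslant C\big\}\geqslant c(\tau^{1/4}+h^{1/2}).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
From now on $\kappa:=\tau+h^2$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants determined by $\OO$, $T$, $\nu$ and the shape regularity. In Subsection~\ref{ss:mult} the constants may also depend on $b$, and in the lower bounds on $u_*$, $u^*$ and the quasi-uniformity. Note that $\kappa\lesssim1$.

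\subsection{Preliminary estimates}
The Ritz projection $R_h:=A_h^{-1}Q_hA$ satisfies \cite[Chapters 4 and 5]{BS}
\begin{equation}\label{eq:ritz}
\nm{w-R_hw}+h\nm{w-R_hw}_{H^1}\lesssim h^2\nm{Aw},\qquad w\in D(A).
\end{equation}
Since $\nm{v_h}_{H^1}^2=-(A_hv_h,v_h)$, inequality \eqref{eq:trace0} gives
\begin{equation}\label{eq:dtrace}
\nm{v_h}_\Gamma\lesssim\nm{v_h}^{3/4}\nm{A_hv_h}^{1/4},\qquad v_h\in\mathcal V_h .
\end{equation}

\begin{lemma}\label{lem:trace}
For all $w\in D(A)$ and $w_h\in\mathcal V_h$,
\[
\nm{w-w_h}_\Gamma\lesssim\kappa^{-1/4}\nm{w-w_h}+\kappa^{3/4}\big(\nm{Aw}+\nm{A_hw_h}\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:trace0} and \eqref{eq:ritz}, $\nm{w-R_hw}_\Gamma\lesssim h^{3/2}\nm{Aw}$. For $v_h:=R_hw-w_h$, \eqref{eq:dtrace} and Young's inequality give $\nm{v_h}_\Gamma\lesssim\kappa^{-1/4}\nm{v_h}+\kappa^{3/4}\nm{A_hv_h}$. It remains to use $h^2\leqslant\kappa$ and
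\[
\nm{v_h}\lesssim\nm{w-w_h}+h^2\nm{Aw},\qquad\nm{A_hv_h}\leqslant\nm{Aw}+\nm{A_hw_h}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:osc}
Let $g\in\HH$ and $\xi:=S^*g$. Then
\begin{equation}\label{eq:osc}
\sum_{j=0}^{J-1}\sup_{s,t\in[t_j,t_{j+1}]}\nm{\xi(t)-\xi(s)}_\Gamma^2\lesssim\tau^{1/2}\nm{g}_\HH^2,
\qquad \nm{\xi-\It\xi}_\UU\lesssim\tau^{3/4}\nm{g}_\HH .
\end{equation}
Moreover,
\begin{equation}\label{eq:L1}
\nm{Sf}_\HH\lesssim\Big\lVert\int_0^T|f(t)|\dd t\Big\rVert_\Gamma,\qquad f\in\UU .
\end{equation}
\end{lemma}
\begin{proof}
Write $\xi=\tr z$ as in \eqref{eq:maxreg}, and put $N_j^2:=\int_{I_j}(\nm{z'}^2+\nm{Az}^2)\dd t$. On $[t_j,t_{j+1}]$ let $v:=z-\tau^{-1}\int_{I_j}z\dd t$. Then $\sup\nm{v}\leqslant\tau^{1/2}N_j$ and $\int_{I_j}\nm{Av}^2\dd t\leqslant N_j^2$. Therefore
\[
\sup\nm{v}_{H^1}^2\leqslant\frac1\tau\int_{I_j}\nm{v}\nm{Av}\dd t+2\int_{I_j}\nm{v'}\nm{Av}\dd t\leqslant3N_j^2 .
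\]
By \eqref{eq:trace0}, $\sup\nm{v}_\Gamma^2\lesssim\tau^{1/2}N_j^2$. Summation over $j$ proves the first bound in \eqref{eq:osc}, which implies the second.

Now divide $[0,T]$ into $2^n$ equal intervals, and let $\xi^n$ equal, on each of them, the value of $\xi$ at its right endpoint. Then $\xi^0=0$ and $\xi^n\to\xi$ in $\UU$. On such an interval, $\xi^{n+1}-\xi^n$ takes at most one nonzero value, which is a difference of two values of $\xi$ there. We bound the maximum of the squares of these values by their sum, pointwise on $\Gamma$, and apply \eqref{eq:osc} with $J=2^n$. This gives
\[
\Big\lVert\sup_t|\xi^{n+1}(t)-\xi^n(t)|\Big\rVert_\Gamma\lesssim2^{-n/4}\nm{g}_\HH .
\]
Since $[Sf,g]=\sum_{n\geqslant0}\dual{f,\xi^{n+1}-\xi^n}$, estimate \eqref{eq:L1} follows.
\end{proof}

The next lemma bounds the discrete local time. The last step of its proof is the classical Garsia--Neveu energy argument \cite[Chapter VI]{DM}.

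\begin{lemma}\label{lem:tanaka}
Let $\E^0,\dots,\E^J$ be the conditional expectations with respect to an increasing family of $\sigma$-algebras on a finite measure space. Let $\xi_0,\dots,\xi_J\in L^2$ be real, not necessarily adapted, with $\xi_J=0$. For a convex function $\phi$ with Lipschitz constant at most $1$, put
\[
a_j:=\E^j\phi(\E^{j+1}\xi_j)-\phi(\E^j\xi_j),\qquad0\leqslant j<J.
\]
Then $a_j\geqslant0$ and $\nm{\sum_ja_j}_{L^2}\leqslant4\nm{\sum_j|\xi_{j+1}-\xi_j|}_{L^2}$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $a_j\geqslant0$. Put $q_j:=\E^j\xi_j$, $V:=\sum_j|\xi_{j+1}-\xi_j|$ and $a:=\sum_ja_j$. The Lipschitz bound implies
\[
a_j\leqslant\E^j\big(\phi(q_{j+1})-\phi(q_j)+|\xi_{j+1}-\xi_j|\big).
\]
Since $q_J=0$ and $|q_k|\leqslant\E^kV$, telescoping gives $\E^k\sum_{j\geqslant k}a_j\leqslant|q_k|+\E^kV\leqslant2\E^kV$. As $a_k=\E^ka_k\geqslant0$, we obtain
\[
\int a^2\leqslant2\sum_k\int a_k\sum_{j\geqslant k}a_j\leqslant4\sum_k\int a_kV\leqslant4\nm{a}_{L^2}\nm{V}_{L^2}.\qedhere
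\]
\end{proof}

\subsection{Convergence of $\Sd$}
For $0<s<t\leqslant T$ put $n=n(t,s):=\lceil t/\tau\rceil-\lceil s/\tau\rceil$, so that $|t-s-n\tau|\leqslant\tau$. Define
\[
E(t,s):=e^{(t-s)A},\qquad \Ed(t,s):=1_{\{n\geqslant1\}}(I-\tau A_h)^{-n}Q_h,\qquad F:=E-\Ed .
\]
By \eqref{eq:scheme}, for every $t$ that is not a node,
\begin{equation}\label{eq:kernel}
(\Sd f)(t)=\int_0^t\Ed(t,s)\RR f(s)\dd s,\qquad\Gd(t)=\int_0^t\Ed(t,s)\RR\dd M(s).
\end{equation}
The adjoint of $\Ed(t,s)\RR$ is $\tr\Ed(t,s):L^2(\OO)\to L^2(\Gamma)$, and likewise for $E$ and $F$.

\begin{lemma}\label{lem:S}
For $0<s<t\leqslant T$,
\begin{gather}
\nm{\tr\Ed(t,s)}\lesssim(t-s)^{-1/4},\label{eq:dsmooth}\\
(t-s)\nm{\tr F(t,s)}+\Big\lVert\int_s^T\tr F(r,s)\dd r\Big\rVert+\nm{S-\Sd}\lesssim\kappa^{3/4}.\label{eq:S}
\end{gather}
In particular, $\nm{\Sd}\lesssim1$.
\end{lemma}
\begin{proof}
Take $\nm{v}=\nm{g}_\HH=1$, and let $w$ be any of the three expressions
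\[
(t-s)E(t,s)v,\qquad\int_s^TE(t,s)v\dd t,\qquad s\mapsto\int_s^TE(t,s)g(t)\dd t .
\]
For the third one, all norms below are also taken in $L^2(0,T)$ with respect to $s$. Define $w_h$ and $w_{h,\tau}$ by replacing $E(t,s)$ with $e^{(t-s)A_h}Q_h$ and $\Ed(t,s)$, respectively. By Lemma~\ref{lem:trace} and duality, \eqref{eq:S} follows from
\begin{equation}\label{eq:three}
\nm{Aw}+\nm{A_hw_{h,\tau}}\lesssim1,\qquad\nm{w_h-w_{h,\tau}}\lesssim\tau,\qquad\nm{w-w_h}\lesssim h^2 .
\end{equation}
The first of these bounds also gives \eqref{eq:dsmooth}, by \eqref{eq:dtrace} and $\nm{\Ed(t,s)}\leqslant1$. Estimates of the type \eqref{eq:three} are classical \cite{Th,MV1}. We verify them for the present kernel.

Say that a scalar kernel $k$ has size $N$ if $(t-s)|k(t,s)|$, $\int_s^T|k(t,s)|\dd t$ and $\int_0^t|k(t,s)|\dd s$ are at most $N$. Suppose that an operator kernel is diagonal in a fixed orthonormal basis, with entries of size $N$. Then its three expressions have norm at most $N$, by Parseval's identity and the Schur test.

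{\it The first bound.} For $\lambda>0$ put $x:=\tau\lambda$ and $k_\lambda(t,s):=1_{\{n\geqslant1\}}(1+x)^{-n}$. For fixed $s$ or $t$, each value of $n$ is taken on a set of length at most $\tau$. We have $\sum_{n\geqslant1}x(1+x)^{-n}=1$ and $(n+1)x(1+x)^{-n}\leqslant2$ for $n\geqslant1$. Hence $\lambda k_\lambda$ has size $2$. Clearly $\lambda e^{-\lambda(t-s)}$ has size $1$.

{\it The second bound.} For $n\geqslant1$, both $e^{-\lambda(t-s)}$ and $k_\lambda(t,s)$ lie between $e^{-(n+1)x}$ and $(1+x)^{1-n}$. Thus $|e^{-\lambda(t-s)}-k_\lambda(t,s)|\leqslant b_n\leqslant1$, where $b_0:=1$ and $b_n:=(1+x)^{1-n}-e^{-(n+1)x}$. Now
\[
\sum_{n\geqslant1}b_n=\frac{1+x}x-\frac{e^{-2x}}{1-e^{-x}}\leqslant1+\frac{1-e^{-2x}}x\leqslant3 .
\]
For $m=n-1\geqslant2$, the inequality $x-\ln(1+x)\leqslant x^2/2$ and the binomial formula give
\[
b_n\leqslant(1+x)^{-m}\Big(2x+\frac{mx^2}2\Big)\leqslant\frac2m+\frac1{m-1}.
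\]
So $(n+1)b_n\lesssim1$, and $e^{-\lambda(t-s)}-k_\lambda(t,s)$ has size $C\tau$, uniformly in $\lambda$.

{\it The third bound.} The operators $\mathcal T:=(-A)^{-1}$ and $\mathcal T_h:=(-A_h)^{-1}Q_h$ are self-adjoint and nonnegative, and $\nm{\mathcal T-\mathcal T_h}\lesssim h^2$ by \eqref{eq:ritz}. For $|\arg\zeta|\leqslant3\pi/4$, the operator
\[
\Theta(\zeta):=(\zeta-A)^{-1}-(\zeta-A_h)^{-1}Q_h=(I+\zeta\mathcal T_h)^{-1}(\mathcal T-\mathcal T_h)(I+\zeta\mathcal T)^{-1}
\]
therefore has norm $\lesssim h^2$. It is the Laplace transform of $F_h(r):=e^{rA}-e^{rA_h}Q_h$. Plancherel's theorem on the imaginary axis settles the third expression. Let $\gamma_r$ be the upward oriented boundary of $\{|\zeta|\geqslant1/r,\ |\arg\zeta|\leqslant3\pi/4\}$. Then
\[
rF_h(r)=\frac r{2\pi i}\int_{\gamma_r}e^{r\zeta}\Theta(\zeta)\dd\zeta,\qquad
\int_0^rF_h(s)\dd s=\frac1{2\pi i}\int_{\gamma_r}e^{r\zeta}\Theta(\zeta)\frac{\mathrm d\zeta}\zeta .
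\]
Both operators have norm $\lesssim h^2$, which settles the other two expressions.
\end{proof}

\subsection{Convergence of $\Gd$}
We measure the error of $\Gd$ only after applying $S^*$.

\begin{lemma}\label{lem:G}
We have $\tn{\Gd}_\HH\lesssim\tn{M(T)}_\Gamma$ and
$\tn{S^*(G-\Gd)}_\UU\lesssim\kappa^{3/4}\tn{M(T)}_\Gamma$.
\end{lemma}
\begin{proof}
Put $(\Phi_{h,\tau}(s)v)(t):=1_{\{t>s\}}\Ed(t,s)\RR v$. This is a left-continuous step function of $s$, and $\Gd=\int_0^T\Phi_{h,\tau}\dd M$ by \eqref{eq:kernel}. The first claim follows from \eqref{eq:ito} and \eqref{eq:dsmooth}. For the second, it suffices by \eqref{eq:ito} to show $\nm{S^*(\Phi(s)-\Phi_{h,\tau}(s))}\lesssim\kappa^{3/4}$. After taking adjoints, this reads
\begin{equation}\label{eq:dualG}
\Big\lVert\int_s^T\tr F(t,s)(Sf)(t)\dd t\Big\rVert_\Gamma\lesssim\kappa^{3/4}\nm{f}_\UU,\qquad f\in\UU,\quad 0<s\leqslant T.
\end{equation}
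For $\delta,r>0$, the spectral theorem and \eqref{eq:smooth} give
\[
\nm{(e^{(r+\delta)A}-e^{rA})\RR}\leqslant\nm{(e^{\delta A}-I)e^{rA/2}}\,\nm{e^{rA/2}\RR}\lesssim\delta^{1/8}r^{-3/8}.
\]
Since $r^{-3/8}\in L^2(0,T)$, the Cauchy--Schwarz inequality and \eqref{eq:smooth} show that $y:=Sf$ satisfies
\[
\nm{y(s)}\lesssim\nm{f}_\UU,\qquad\nm{y(t)-y(s)}\lesssim(t-s)^{1/8}\nm{f}_\UU .
\]
Insert $y(t)=y(s)+(y(t)-y(s))$ into \eqref{eq:dualG}. By \eqref{eq:S}, the left side is at most a constant times
\[
\kappa^{3/4}\Big(1+\int_s^T(t-s)^{-7/8}\dd t\Big)\nm{f}_\UU .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first estimate the effect of freezing a control of the form \eqref{eq:formula} at the nodes.

\begin{lemma}\label{lem:freeze}
Let $g\in L^2(\Omega;\HH)$, $\xi:=S^*g$ and $u(t):=\PP(\E_t\xi(t))$. Then
\[
\tn{u-\It u}_\UU\lesssim\tau^{1/2}\tn{g}_\HH,\qquad\tn{S(u-\It u)}_\HH\lesssim\tau^{3/4}\tn{g}_\HH .
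\]
\end{lemma}
\begin{proof}
Put $\xi_j:=\xi(t_j)$ and $\mathbb D_j:=\E_{t_{j+1}}-\E_{t_j}$. The $\mathbb D_j$ are orthogonal projections with mutually orthogonal ranges. They commute with the map $g\mapsto(S^*g)(t_j)$, which is bounded from $\HH$ to $L^2(\Gamma)$, uniformly in $j$, by \eqref{eq:maxreg}. Hence
\begin{equation}\label{eq:orth}
\sum_j\tn{\mathbb D_j\xi_j}_\Gamma^2\lesssim\sum_j\tn{\mathbb D_jg}_\HH^2\leqslant\tn{g}_\HH^2 .
\end{equation}
Write $u-\It u=\rho+v$, where for $t\in I_j$
\[
\rho(t):=\PP(\E_t\xi(t))-\PP(\E_t\xi_j),\qquad v(t):=\PP(\E_t\xi_j)-\PP(\E_{t_j}\xi_j).
\]
Since $\PP$ is $1$-Lipschitz, $\tn{\rho(t)}_\Gamma\leqslant\tn{\xi(t)-\xi_j}_\Gamma$ and $\tn{v(t)}_\Gamma\leqslant\tn{\mathbb D_j\xi_j}_\Gamma$. So \eqref{eq:osc} and \eqref{eq:orth} give
\[
\tn{\rho}_\UU\lesssim\tau^{3/4}\tn{g}_\HH,\qquad\tn{v}_\UU\lesssim\tau^{1/2}\tn{g}_\HH .
\]
This proves the first claim and reduces the second to a bound for $Sv$. Split $v=m+\ell$ with $\ell(t):=\E_{t_j}v(t)$ on $I_j$.

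On $I_j$ we have $m(t)=\mathbb D_jv(t)$. Thus $S(1_{I_j}m)$ lies in the range of $\mathbb D_j$, and these terms are mutually orthogonal. By \eqref{eq:L1} and the Cauchy--Schwarz inequality,
\[
\tn{Sm}_\HH^2=\sum_j\tn{S(1_{I_j}m)}_\HH^2\lesssim\tau\tn{m}_\UU^2\leqslant\tau\tn{v}_\UU^2\lesssim\tau^2\tn{g}_\HH^2 .
\]

To treat $\ell$, apply Lemma~\ref{lem:tanaka} on $\Omega\times\Gamma$ with the $\sigma$-algebras $\mathcal F_{t_j}\otimes\mathcal B(\Gamma)$; note that $\xi_J=0$. Let $a_j^-$ and $a_j^+$ correspond to $\phi(r)=(u_*-r)_+$ and $\phi(r)=(r-u^*)_+$. For both functions and $t\in I_j$, Jensen's inequality gives
\[
\phi(\E_{t_j}\xi_j)\leqslant\E_{t_j}\phi(\E_t\xi_j)\leqslant\E_{t_j}\phi(\E_{t_{j+1}}\xi_j).
\]
The linear term in \eqref{eq:proj} does not contribute to $\ell$, so $|\ell|\leqslant a_j^-+a_j^+$ on $I_j$. By \eqref{eq:L1}, Lemma~\ref{lem:tanaka} and \eqref{eq:osc},
\[
\tn{S\ell}_\HH\lesssim\tau\tn{\textstyle\sum_j(a_j^-+a_j^+)}_\Gamma
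\lesssim\tau J^{1/2}\Big(\sum_j\tn{\xi_{j+1}-\xi_j}_\Gamma^2\Big)^{1/2}\lesssim\tau^{3/4}\tn{g}_\HH .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Put
\[
\widehat U:=\It\bar u\in\Uad^{h,\tau},\qquad\widehat P:=\Sd^*(\Sd\widehat U+\Gd-y_d).
\]

{\it Step 1.} We show that
\begin{equation}\label{eq:stab}
\nu\tn{\widehat U-\bar U}_\UU\leqslant\tn{\widehat P-\It\bar p}_\UU .
\end{equation}
Let $e:=\widehat U-\bar U$, which is constant and $\mathcal F_{t_j}$-measurable on $I_j$. Formula \eqref{eq:formula} at the nodes gives $\dual{\nu\widehat U+\It\bar p,e}\leqslant0$, while \eqref{eq:dvi} gives $\dual{\nu\bar U+\bar P,e}\geqslant0$. Therefore
\[
\nu\tn{e}_\UU^2+\dual{\widehat P-\bar P,e}\leqslant\dual{\widehat P-\It\bar p,e}.
\]
The second term on the left equals $\tn{\Sd e}_\HH^2\geqslant0$, and \eqref{eq:stab} follows.

{\it Step 2.} We estimate the right side of \eqref{eq:stab}. Comparison with the constant control $\PP(0)$ gives $\mathcal J(\bar u)\lesssim\DD^2$, and hence
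\[
\tn{\bar u}_\UU+\tn{S\bar u+G-y_d}_\HH\lesssim\DD .
\]
Apply Lemma~\ref{lem:freeze} and \eqref{eq:osc} with $g=-\nu^{-1}(S\bar u+G-y_d)$ to obtain
\begin{equation}\label{eq:interp}
\tn{\bar u-\widehat U}_\UU\lesssim\tau^{1/2}\DD,\qquad
\tn{S(\bar u-\widehat U)}_\HH+\tn{\bar p-\It\bar p}_\UU\lesssim\tau^{3/4}\DD .
\end{equation}
In particular $\tn{\widehat U}_\UU\lesssim\DD$, so \eqref{eq:S} yields
\begin{equation}\label{eq:statehat}
\tn{S\bar u-\Sd\widehat U}_\HH\lesssim\kappa^{3/4}\DD .
\end{equation}
Next,
\[
\bar p-\widehat P=S^*(S\bar u-\Sd\widehat U)+S^*(G-\Gd)+(S^*-\Sd^*)(\Sd\widehat U+\Gd-y_d).
\]
By \eqref{eq:statehat} and Lemmas~\ref{lem:S} and \ref{lem:G}, we conclude that
\begin{equation}\label{eq:phat}
\tn{\bar p-\widehat P}_\UU\lesssim\kappa^{3/4}\DD .
\end{equation}

{\it Step 3.} From \eqref{eq:stab}, \eqref{eq:interp} and \eqref{eq:phat} we get $\tn{e}_\UU\lesssim\kappa^{3/4}\DD$. Together with \eqref{eq:interp} and \eqref{eq:statehat}, this proves \eqref{eq:main1} and bounds the first and third terms of \eqref{eq:main2}. Since $\widehat P-\bar P=\Sd^*\Sd e$, formulas \eqref{eq:formula} and \eqref{eq:post} give
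\[
\nu\tn{\bar u-\widetilde U}_\UU\leqslant\tn{\bar p-\bar P}_\UU\lesssim\kappa^{3/4}\DD,
\]
which completes \eqref{eq:main2}. Finally, let $v:=\widetilde U-\bar u$. By \eqref{eq:post}, $\dual{\nu\widetilde U+\bar P,v}\leqslant0$. Hence
\begin{align*}
\mathcal J(\widetilde U)-\mathcal J(\bar u)
&=\dual{\nu\bar u+\bar p,v}+\tfrac12\tn{Sv}_\HH^2+\tfrac\nu2\tn{v}_\UU^2\\
&\leqslant\dual{\bar p-\bar P,v}+\tfrac12\tn{Sv}_\HH^2\lesssim\kappa^{3/2}\DD^2 .
\end{align*}
The left side is nonnegative because $\widetilde U\in\Uad$. This is \eqref{eq:main3}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
By \eqref{eq:formula}, for every $g^0\in\HH_\F$,
\begin{equation}\label{eq:manu}
u^0(t):=\PP\big(\E_t(S^*g^0)(t)\big)\quad\text{is optimal for the target}\quad y_d^0:=Su^0+G+\nu g^0 .
\end{equation}
If $g^0$ is constant in space, then $(S^*g^0)(t)=\int_t^Te^{t-s}g^0(s)\dd s$, because $A1=-1$.

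\begin{proof}[\bf Proof of (i)]
Take for $g^0$ a real $\F$-Brownian motion $\beta$. Then $\bar u(t)=\PP(\theta(t)\beta(t))$ with $\theta(t):=1-e^{t-T}$. The function
\[
\alpha(t):=\theta(t)\,\mathbb P\big(u_*<\theta(t)\beta(t)<u^*\big)
\]
is continuous and positive on $(0,T)$. Let $U\in\Uad^{h,\tau}$ and $t\in(t_j,t_{j+1})$. Gaussian integration by parts, conditionally on $\mathcal F_{t_j}$, gives
\[
\E\big((\bar u(t)-U_j)(\beta(t)-\beta(t_j))\big)=(t-t_j)\alpha(t)\qquad\text{a.e. on }\Gamma .
\]
By the Cauchy--Schwarz inequality, $\tn{\bar u(t)-U_j}_\Gamma^2\geqslant|\Gamma|(t-t_j)\alpha(t)^2$. The right halves of the intervals $I_j$ cover a subset of $[T/8,7T/8]$ of measure at least $T/4$. Integration over this subset gives $\tn{\bar u-U}_\UU^2\gtrsim\tau$.
\end{proof}

For (ii) we use the standard device of two inputs that a method can hardly distinguish \cite{TWW}.

\begin{proof}[\bf Proof of (ii)]
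Throughout, $\kappa$ is sufficiently small.

{\it Step 1.} We construct a perturbation of the target. Take $w$ from Lemma~\ref{lem:layer}, with $Q_hAw=0$ if $\tau\leqslant h^2$. Put $\vartheta(t):=(T/2-t)_+$ and
\[
z(t):=\begin{cases}\vartheta(t)\,w&\text{if }\tau\leqslant h^2,\\ \vartheta(t)\cos(2\pi t/\tau)\,w&\text{if }\tau>h^2,\end{cases}
\qquad g:=-z'-Az,\qquad\eta:=S^*g=\tr z .
\]
Then $\eta=0$ for $t\geqslant T/2$. The properties of $w$ give $\nm{g}_\HH\lesssim1$ and
\begin{equation}\label{eq:eta}
|\eta|\lesssim\kappa^{3/4},\qquad\eta\leqslant\It\eta+C\tau\kappa^{3/4},\qquad\int_0^{T/4}\!\!\int_\Gamma\eta_+\gtrsim\kappa^{3/4}.
\end{equation}
For $\tau>h^2$, the middle inequality holds because $w\geqslant0$ and $\vartheta$ is nonincreasing. Moreover,
\begin{equation}\label{eq:invisible}
\nm{\Sd^*g}_\UU\lesssim\kappa .
\end{equation}
Indeed, by \eqref{eq:dadj}, $\Sd^*g$ depends only on the means of $Q_hg$ over the $I_j$. If $\tau\leqslant h^2$, then $Q_hg=0$. If $\tau>h^2$, then the mean of $g$ over $I_j$ is
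\[
\frac{\vartheta(t_j)-\vartheta(t_{j+1})}\tau\,w-\frac1\tau\int_{I_j}\big(\vartheta(t)-\vartheta(t_j)\big)\cos\frac{2\pi t}\tau\dd t\ Aw,
\]
whose norm is at most $\nm{w}+\tau\nm{Aw}\lesssim\kappa$.

{\it Step 2.} We compare two exact solutions. Put
\begin{equation}\label{eq:q0}
q^0(t):=u_*\min\{1,\,2-2t/T\},\qquad g^0:=q^0-(q^0)',
\end{equation}
so that $S^*g^0=q^0$. Define $u^0$ and $y_d^0$ by \eqref{eq:manu}, and let $u^1$ be optimal for $y_d^1:=y_d^0+\nu g$. The functions $y_d^i-G$ are deterministic and bounded in $\HH$. The controls $u^i$ are then deterministic, since the minimizers among deterministic controls satisfy \eqref{eq:formula}.

Let $v:=u^1-u^0$ and $\rho:=\nu^{-1}S^*Sv$. By \eqref{eq:formula}, $v=\PP(q^0+\eta-\rho)-\PP(q^0)$, and so
\begin{equation}\label{eq:v}
v=\min\{(\eta-\rho)_+,\,u^*-u_*\}\geqslant\eta_+-|\rho|\qquad\text{on }[0,T/2]\times\Gamma .
\end{equation}
Testing with $\psi:=S^*1_{[0,T/2]}=(1-e^{t-T/2})_+$ and using \eqref{eq:eta}, we find
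\[
\kappa^{3/4}\lesssim\dual{\eta_+,\psi}\leqslant[Sv,1_{[0,T/2]}]+\dual{|\rho|,\psi}\lesssim\nm{Sv}_\HH\lesssim\nm{v}_\UU .
\]
Since $\PP$ is nondecreasing and $1$-Lipschitz, $v^2\leqslant(\eta-\rho)v$. As $\dual{\rho,v}\geqslant0$, this implies
\[
\nm{v}_\UU^2\leqslant\dual{\eta,v}\lesssim\kappa^{3/4}\nm{1_{[0,T/2]}v}_\UU .
\]
Thus $\nm{v}_\UU\simeq\nm{1_{[0,T/2]}v}_\UU\simeq\kappa^{3/4}$. By \eqref{eq:eta} and \eqref{eq:v},
\[
0\leqslant v\leqslant\It v+C\tau\kappa^{3/4}+|\rho-\It\rho|\qquad\text{on }[0,T/2]\times\Gamma,
\]
and $\nm{\rho-\It\rho}_\UU\lesssim\tau^{3/4}\kappa^{3/4}$ by \eqref{eq:osc}. Altogether,
\begin{equation}\label{eq:far}
\min\big\{\nm{v}_\UU,\ \nm{\It v}_\UU,\ \nm{Sv}_\HH\big\}\gtrsim\kappa^{3/4}.
\end{equation}

{\it Step 3.} Let $V$ be the difference of the discrete solutions for $y_d^1$ and $y_d^0$. The two adjoints in \eqref{eq:dvi} differ by $\Sd^*\Sd V-\nu\Sd^*g$. Adding the two variational inequalities and using \eqref{eq:invisible}, we get $\tn{V}_\UU\leqslant\nm{\Sd^*g}_\UU\lesssim\kappa$. Hence $\bar U$, $\Sd\bar U$, $\bar P$ and $\widetilde U$ all change by $O(\kappa)$ from one target to the other. By \eqref{eq:far} and the triangle inequality, each of the four errors is $\gtrsim\kappa^{3/4}$ for at least one of the two targets.
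\end{proof}

\subsection{Proof of Theorem \ref{thm:mult}}\label{ss:mult}
\begin{proof}[\bf Proof of the upper bound]
For progressively measurable $\phi\in L^2(\Omega;\mathsf N)$, denote by $\GG\phi$ and $\GG_{h,\tau}\phi$ the processes $G$ and $\Gd$ generated by $M=\int_0^\cdot\phi\dd W$. The It\^o isometry, \eqref{eq:smooth} and Lemma~\ref{lem:S} give
\[
\nm{\GG-\GG_{h,\tau}}^2\lesssim\int_0^\infty\min\{r^{-1/2},\kappa^{3/2}r^{-2}\}\dd r\lesssim\kappa^{1/2}.
\]
In the equivalent norms obtained by multiplying processes by $e^{-\gamma t}$, both operators have squared norm $\lesssim\int_0^\infty e^{-2\gamma r}r^{-1/2}\dd r\lesssim\gamma^{-1/2}$. For a large $\gamma$ independent of $h$ and $\tau$, the operators $\GG B$ and $\GG_{h,\tau}B$ on $\HH_\F$ thus have weighted norm at most $1/2$. Hence
\[
\Lambda:=(I-\GG B)^{-1},\qquad\Lambda_{h,\tau}:=(I-\GG_{h,\tau}B)^{-1}
\]
are uniformly bounded on $\HH_\F$, and
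\[
\nm{\Lambda-\Lambda_{h,\tau}}=\nm{\Lambda(\GG-\GG_{h,\tau})B\Lambda_{h,\tau}}\lesssim\kappa^{1/4}.
\]
The states are $y=\Lambda(Su+\GG\sigma)$ and $Y=\Lambda_{h,\tau}(\Sd U+\GG_{h,\tau}\sigma)$. Both problems are therefore strongly convex and uniquely solvable. The variational inequalities in \eqref{eq:vi} and \eqref{eq:dvi}, and formula \eqref{eq:formula}, hold with
\[
\bar p:=S^*\Lambda^*(\bar y-y_d),\qquad\bar P:=\Sd^*\Lambda_{h,\tau}^*(\bar Y-y_d),
\]
where $\Lambda^*$ and $\Lambda_{h,\tau}^*$ are adjoints in $\HH_\F$.

Let $\DD$ now be the last factor in \eqref{eq:multrate}. As before, $\mathcal J(\bar u)\lesssim\DD^2$. Put $\widehat U:=\It\bar u$. Lemma~\ref{lem:freeze} and \eqref{eq:osc}, with $g=-\nu^{-1}\Lambda^*(\bar y-y_d)$, give
\[
\tn{\bar u-\widehat U}_\UU+\tn{\bar p-\It\bar p}_\UU\lesssim\tau^{1/2}\DD .
\]
Let $\widehat Y$ be the discrete state of $\widehat U$, and let $\widehat P:=\Sd^*\Lambda_{h,\tau}^*(\widehat Y-y_d)$. The operator estimates above and \eqref{eq:S} yield
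\[
\tn{\bar y-\widehat Y}_\HH+\tn{\bar p-\widehat P}_\UU\lesssim\kappa^{1/4}\DD .
\]
The proof of \eqref{eq:stab} still applies, since now $\dual{\widehat P-\bar P,e}=\tn{\Lambda_{h,\tau}\Sd e}_\HH^2\geqslant0$ for $e=\widehat U-\bar U$. Thus $\tn{e}_\UU\lesssim\kappa^{1/4}\DD$, and \eqref{eq:multrate} follows.
\end{proof}

\begin{proof}[\bf Proof of the lower bound]
Let $\beta$ be the standard Brownian motion given by the component of $W$ along an eigenvector of $Q$ with positive eigenvalue. Choose the rank-one operator $B$ for which $(Bv)\dd W=(v,1)1_\Gamma\dd\beta$. Put $L:=\Lambda S$ and $L_{h,\tau}:=\Lambda_{h,\tau}\Sd$. Let $\mathcal X\subset\HH_\F$ be the closed subspace of $\mathcal V_h$-valued processes that are constant on each $I_j$. It contains all discrete states. Let $\kappa$ be sufficiently small.

{\it Step 1.} For $f:=1_{[0,T/2]\times\Gamma}$ and $y:=Lf$, we show that $\operatorname{dist}(y,\mathcal X)\gtrsim\kappa^{1/4}$. With $k(r):=e^{rA}\RR1_\Gamma$ and $m(s):=(y(s),1)$, we have
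\[
y(t)=(Sf)(t)+\int_0^tk(t-s)m(s)\dd\beta(s).
\]
Since $\E m(s)=((Sf)(s),1)=|\Gamma|\int_0^{\min\{s,T/2\}}e^{r-s}\dd r$, it follows that $\E m(s)^2\gtrsim1$ on $[T/4,T]$.

Take $w$ from Lemma~\ref{lem:layer} with $\int_\Gamma w\gtrsim\kappa^{3/4}$. By \eqref{eq:trace}, $\nm{e^{rA}w-w}_\Gamma\lesssim r^{3/4}\nm{Aw}\lesssim r^{3/4}$. So there is a constant $c_1\in(0,1/4]$ such that
\[
(k(r),w)=\int_\Gamma e^{rA}w\gtrsim\kappa^{3/4}\qquad\text{for }0<r\leqslant c_1\kappa .
\]
For these $r$, the bound $\nm{w}\lesssim\kappa$ gives $\nm{k(r)}\gtrsim\kappa^{-1/4}$. If $\tau\leqslant h^2$, then $Q_hw=0$ gives even $\nm{(I-Q_h)k(r)}\gtrsim\kappa^{-1/4}$.

Let $V\in\mathcal X$ and $t\geqslant T/2$. If $\tau\leqslant h^2$, we apply the orthogonal projection $(I-Q_h)(I-\E)$ and obtain
\[
\E\nm{y(t)-V(t)}^2\geqslant\int_0^t\nm{(I-Q_h)k(t-s)}^2\,\E m(s)^2\dd s\gtrsim\kappa^{1/2}.
\]
If $\tau>h^2$, then $c_1\kappa\leqslant\tau/2$. For $t$ in the right half of $I_j$, we apply $I-\E_{t_j}$ and obtain
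\[
\E\nm{y(t)-V(t)}^2\geqslant\int_{t_j}^t\nm{k(t-s)}^2\,\E m(s)^2\dd s\gtrsim\kappa^{1/2}.
\]
Integration in $t$ proves the claim.

{\it Step 2.} Let $g\in\HH_\F$ be the normalized component of $y$ orthogonal to $\mathcal X$, and put $\eta(t):=\E_t(S^*\Lambda^*g)(t)$. For $\varphi\in\UU_\F$ we have $\dual{\eta,\varphi}=[g,L\varphi]=[g,(L-L_{h,\tau})\varphi]$. Therefore
\[
\tn{\eta}_\UU\lesssim\kappa^{1/4},\qquad\dual{\eta,f}=\operatorname{dist}(y,\mathcal X)\gtrsim\kappa^{1/4}.
\]
Define $q^0$ and $g^0$ by \eqref{eq:q0} with $u_*$ replaced by $u_c:=(u_*+u^*)/2$. Then $u^0:=\PP(q^0)$ is optimal for $y_d^0:=Lu^0+\nu(I-\GG B)^*g^0$. Let $u^1$ be optimal for $y_d^0+\nu g$. These two targets are bounded, and they have the same discrete solution because $g\perp\mathcal X$.

By \eqref{eq:formula}, $v:=u^1-u^0$ equals $\PP(q^0+\eta-\rho)-\PP(q^0)$, where $\rho(t):=\nu^{-1}\E_t(S^*\Lambda^*Lv)(t)$ satisfies $\tn{\rho}_\UU\lesssim\tn{v}_\UU$. Since $|\PP(u_c+r)-u_c-r|\leqslant2r^2/(u^*-u_*)$ for all $r$,
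\[
\dual{v,f}\geqslant\dual{\eta,f}-C\tn{\eta}_\UU^2-C\tn{v}_\UU .
\]
Hence $\tn{v}_\UU\gtrsim\kappa^{1/4}$, and the control error is $\gtrsim\kappa^{1/4}$ for one of the two targets.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined the worst-case rates of the discretization of \cite{ZL} for square integrable data and general filtration, the lower bounds being proved for quasi-uniform meshes and filtrations carrying a Brownian motion. With additive noise, the control converges with the rate $\tau^{1/2}+h^{3/2}$. The term $\tau^{1/2}$ comes only from holding the control constant between the nodes, and postprocessing gives $\tau^{3/4}+h^{3/2}$. The slower rate $\tau^{1/4}+h^{1/2}$ is the exact one for the multiplicative noise \eqref{eq:mult}.

As in \cite{ZL}, the conditional expectations and the integrals of the data in the scheme are assumed to be exact. Noise coefficients that depend on the control or on the boundary trace of the state are not covered.

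\appendix
\section{A boundary layer construction}
\begin{lemma}\label{lem:layer}
Let the mesh be quasi-uniform and $\kappa$ sufficiently small. There is $w\in D(A)$ with
\[
\nm{w}\lesssim\kappa,\qquad\nm{Aw}\lesssim1,\qquad|w|\lesssim\kappa^{3/4},\qquad\int_\Gamma w_+\gtrsim\kappa^{3/4},
\]
and with the following further properties. If $\tau>h^2$, then $w\geqslant0$. If $\tau\leqslant h^2$, then $Q_hw=0$, and one can require in addition either $Q_hAw=0$ or $\int_\Gamma w\gtrsim\kappa^{3/4}$.
\end{lemma}
\begin{proof}
We choose a radius $r\simeq\kappa^{1/2}$ and $N\simeq r^{1-d}$ points $x_i\in\Gamma$ such that the sets $B_i:=\{x\in\OO:|x-x_i|<r\}$ are disjoint half-balls with flat faces $\Gamma_i\subset\Gamma$. If $\tau>h^2$, we take a lattice of points inside one face of $\OO$. If $\tau\leqslant h^2$, we take the barycenters of the boundary facets of the mesh and $r=ch$. By shape regularity and quasi-uniformity, $c$ can be chosen so that each $B_i$ lies in one element.

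For a fixed $\chi\in C_c^\infty(0,1)$ with $\chi_+\ne0$, put
\[
w(x):=r^{3/2}\sum_{i=1}^N\chi(|x-x_i|/r).
\]
This function is smooth, and $\partial_nw=0$ by radial symmetry. The four displayed bounds follow by scaling. If $\tau>h^2$, we take $\chi\geqslant0$.

Let $\tau\leqslant h^2$. The moments $\mu_k:=\int_0^1\chi(s)s^k\dd s$ are linearly independent functionals of $\chi$. We may therefore choose $\chi\ne0$ with $\mu_{d-1}=\mu_d=0$ and with $\mu_{d-2}$ equal to $0$ or $1$, as desired. Such a $\chi$ changes sign, so $\chi_+\ne0$. In polar coordinates, $\mu_{d-1}=\mu_d=0$ shows that $w$ is orthogonal to the affine functions on each $B_i$. Thus $Q_hw=0$. For $v_h\in\mathcal V_h$, Green's formula then gives
\[
(Aw,v_h)=-\int_\OO\nabla w\cdot\nabla v_h=-\sum_i\partial_nv_h|_{\Gamma_i}\int_{\Gamma_i}w .
\]
Finally, $\int_{\Gamma_i}w=c_d\,r^{3/2}r^{d-1}\mu_{d-2}$ with $c_d>0$. So $\mu_{d-2}=0$ gives $Q_hAw=0$, and $\mu_{d-2}=1$ gives $\int_\Gamma w\gtrsim\kappa^{3/4}$.
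\end{proof}

\end{document}
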